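# ON SIMPLOTOPES, COMMON VERTICES AND TRANSPORTATION PLANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every regular triangulation of $\Delta_{n-1}\times\Delta_{n-1}$ has a vertex lying in a fraction $n^{-1/2-o(1)}$ of its simplices, although the average fraction is below $2/n$. In fact, $n^{3/2+o(1)}$ of the $n^2$ vertices account for almost all incidences between vertices and simplices. Both exponents are best possible. For partitionings that need not meet face to face, the largest fraction can be $O(1/n)$.

## 1. Background.

How evenly can the simplices in a partitioning of a simplotope be spread over its vertices?

For their study of centroids and Q-matrices, Cottle and von Randow [2] partition $\Delta_r\times\Delta_s$ into $\binom{r+s}{r}$ simplices. They observe that all the simplices can be given two common vertices, and they obtain such a triangulation from the Northwest Corner Rule. The number of simplices cannot be reduced; see [10]. We ask how far the crowding at particular vertices can be reduced when $r=s$.

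Put $S_n=\Delta_{n-1}\times\Delta_{n-1}$. Its vertices are the positions $e=(i,j)$ of an $n\times n$ array, or equivalently the edges of $K_{n,n}$. A *partitioning* is a covering of $S_n$ by full-dimensional simplices on these vertices, with disjoint interiors. Such simplices correspond to spanning trees and have equal volumes, so a partitioning has $N=\binom{2n-2}{n-1}$ members [3]. It is a *triangulation* if they meet face to face.

A triangulation is *regular* if it consists of the optimal bases of the transportation problem with some fixed cost matrix $c$, as the supplies and demands vary. The staircase triangulation of [2], whose trees are the monotone paths between opposite corners of the array, is regular.

Let $p_e$ be the fraction of the $N$ simplices having $e$ as a vertex. Then

$$\sum_e p_e=2n-1,\qquad\text{so}\qquad \max_e p_e\ge (2n-1)/n^2. \tag{1}$$

The vectors $(Np_e)$ of the regular triangulations are the vertices of the secondary polytope of Gelfand, Kapranov and Zelevinsky [5]. We know of no earlier lower bound on $\max p_e$ of larger order than (1). We shall prove that

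$$\min_{\text{regular triangulations}}\ \max_e p_e=n^{-1/2+o(1)}. \tag{2}$$

Moreover, in every regular triangulation the vertices with $p_e\le n^{-1/2-\delta}$ contribute only $o(n)$ to the sum in (1), for each fixed $\delta>0$. In transportation terms, suppose supplies and demands are drawn uniformly from $S_n$. For every generic cost matrix, some fixed set of at most $2n^{3/2+\delta}$ routes then carries all but a vanishing fraction of the expected optimal shipment. The staircase shows that $3/2$ cannot be lowered.

Section 2 gives the examples and Section 3 the lower bound. Section 4 shows that general partitionings attain the order of (1). We do not settle the intermediate case of nonregular triangulations.

The lower bound uses the container algorithm of Kleitman and Winston [7], concentration of measure [8], and standard facts about expanders [6], [9]. The cyclic example rests on the monotonicity of optimal transport on a circle [4]. Cyclic translates of staircases also occur in the Dyck path triangulation [1].

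## 2. Two evenly spread triangulations.

Throughout, $C$ denotes an absolute constant, not always the same.

**Theorem 1.** Let $n\ge2$.

(a) In the staircase triangulation, $\sum\{p_e:p_e>L/\sqrt n\}\le Cn/L^2$ for every $L>0$.

(b) Some regular triangulation of $S_n$ has $p_e\le C\sqrt{(\log n)/n}$ for all $e$.

**Proof.** Number the rows and columns from $0$.

(a) With $k=i+j$ and $k'=2n-2-k$, Stirling's formula gives

$$p_{ij}=\binom ki\binom{k'}{n-1-i}\Big/N\le \frac{C}{\sqrt{\min(k,k')+1}}.$$

Thus $p_{ij}>L/\sqrt n$ is possible for at most $Cn/L^2$ values of $k$. For each $k$ the corresponding $p_{ij}$ sum to $1$.

(b) Let $c_{ij}=\min_{k\in\mathbb Z}(j-i+kn)^2$. This cost induces a regular subdivision of $S_n$, and a small generic perturbation induces a regular triangulation refining it [3]. The vertices of a cell of the subdivision are the positions where $y_i+y_j=c_{ij}$, for row and column prices satisfying $y_i+y_j\le c_{ij}$ everywhere.

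Extend the prices periodically. The vertex set of the cell is then the reduction modulo $n$ of

$$\Gamma=\{(i,j)\in\mathbb Z^2:y_i+y_j=(j-i)^2\}.$$

If $i<i'$ and $j>j'$, then $(j-i)^2+(j'-i')^2>(j'-i)^2+(j-i')^2$. Hence $\Gamma$ is a chain in the coordinatewise order. It has period $(n,n)$, so it has at most $2n$ points per period.

A spanning tree in the cell lifts to a subchain with $2n-1$ points per period. Its steps are unit steps, except for one per period whose coordinates sum to $2$. That step is $(1,1)$, because the tree meets every row and column. The tree is therefore a translate modulo $n$ of a staircase, and the cell has at most one further vertex.

A simple random walk of at most $2n$ steps visits a given level more than $\ell$ times with probability at most $e^{-\ell^2/4n}$. Indeed, each return to the level includes a first passage through distance $1$, so the probability is at most that of reaching height $\ell$.

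Take $\ell=\lceil5\sqrt{n\log n}\rceil$ and fix a cyclic diagonal $j-i\equiv d \pmod n$. For each of the $n^2$ translations, this diagonal corresponds to at most two levels of the walk $j-i$. The fraction of our trees with more than $2\ell$ vertices on it is consequently at most

$$2n^2\,4^{n-1}n^{-6}/N\le4n^{-3}.$$

Let $\tilde p_e\ge p_e$ be the fraction of the volume occupied by cells having the vertex $e$. The subdivision is invariant under $(i,j)\mapsto(i+1,j+1)$, so $\tilde p_e$ is constant on each cyclic diagonal. Summing over the diagonal gives $n\tilde p_e\le 2\ell+1+4n^{-2}$. □

## 3. Proof of the lower bound for regular triangulations.

**Theorem 2.** Let $\delta,\eta>0$. If $n$ is sufficiently large, every regular triangulation of $S_n$ satisfies

$$\sum\{p_e:p_e\le n^{-1/2-\delta}\}\le\eta n. \tag{3}$$

Together with (1) and Theorem 1, this gives (2).

The idea is as follows. If (3) fails, the rarely used edges contain an expander. We show that whenever the dual prices fluctuate by at most $\sigma$ on most of this expander, they fluctuate by at most $\sigma/2$ on most of it. Repetition then forces the cost matrix to be degenerate.

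*Random margins.* Scale $S_n$ so that a point $x=(a,b)$ has $\sum a_i=\sum b_j=n$, and choose $x$ uniformly. Call rows and columns *nodes*, and write $x_u$ for the supply or demand at $u$. Let $X(x)$ be the transportation plan supported on a tree whose simplex contains $x$. Since the centroid of a simplex is the mean of its vertices,

$$q_e:=\mathbb E X_e=\frac{n}{2n-1}\,p_e .$$

We call $q_e$ the *weight* of the edge $e$. The weights at each node sum to $1$.

Put $\lambda=\log n$. From $\mathbb P(x_u>t)\le e^{-t/2}$ it follows that every random set $B$ of nodes satisfies

$$\mathbb E\sum_{u\in B}x_u\le6\lambda\,\mathbb E|B|+1. \tag{4}$$

We also need

$$\mathbb P(A)\ge e^{-H}\quad\Longrightarrow\quad \mathbb E\inf_{x'\in A}\|x-x'\|_1\le C\sqrt{nH}. \tag{5}$$

To see this, note that $z\mapsto(n|z_i|^2)_i$ carries the uniform measure on the unit sphere of $\mathbb C^n$ to that on the scaled simplex. This map is $2n$-Lipschitz into $\ell_1$. A $1$-Lipschitz function $f$ on a product of two such spheres satisfies $\mathbb P(f\le\mathbb Ef-s)\le e^{-ns^2/C}$ [8]. Applying this to the distance from $A$ gives (5).

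*Prices.* After a small perturbation, we may assume that the cost $c$ inducing the triangulation has nonzero alternating sum on every cycle. For each $x$ there are prices $y(x)$ with

$$y_i+y_j\le c_{ij},\qquad\text{with equality if }X_{ij}(x)>0. \tag{6}$$

Let $\chi$ be $1$ on rows and $-1$ on columns. Two operations preserve both (6) and the alternating sums.

1° A *shift* adds to $y(x)$ a multiple of $\chi$, which may depend on $x$.

2° A *change of origin* subtracts a fixed vector $m$ from every $y(x)$, and subtracts $m_i+m_j$ from $c_{ij}$.

*The expander.* We may assume $\delta<1/2$. Suppose from now on that (3) fails, and set

$$w=n^{1/2+\delta},\qquad K=\lfloor n^{\delta/10}\rfloor,\qquad \phi=\frac{\eta}{6\log_2(2n)}.$$

Implied constants may depend on $\delta$ and $\eta$ only. Note that $K$ eventually exceeds any fixed power of $\lambda$.

The edges with $0<q_e\le1/w$ have total weight at least $\eta n/2$. By Lemma 4(a) of the Appendix, there is a set $R$ of $V\ge2$ nodes on which these edges form a *$\phi$-expander*. This means that each $S\subset R$ with $|S|\le V/2$ is joined to $R\setminus S$ by weight at least $\phi|S|$.

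Henceforth "edge" means an edge of this graph. Each of its nodes has weighted degree between $\phi$ and $1$, whence

$$V\ge\phi w. \tag{7}$$

Integrating the expansion inequality over level sets shows that every real function $g$ on $R$ satisfies

$$\sum_u|g_u-\operatorname{med}g|\le\phi^{-1}\sum_{e=ij}q_e|g_i-g_j|, \tag{8}$$

where $\operatorname{med} g$ is a median.

*Ceilings.* A *ceiling* is a vector $h$ on $R$ whose entries are integers in $[-K^2,K^2]$ or $+\infty$. Write $\hat h=\min(h,K^2)$. For an edge $e=ij$ we say that

- $h$ *overshoots* $e$ if $h_i,h_j>-K^2$ and $\hat h_i+\hat h_j\ge c_e+2$;
- $h$ *undershoots* $e$ if $h_i+h_j<c_e-1$;
- $h$ *fits* $e$ if it does neither.

If $h$ fits $e$ and $|c_e|\le2K$, the definitions give

$$|\hat h_i+\hat h_j|\le2K+2. \tag{9}$$

If in addition $|h_u|\le K^2/2$ at one end of $e$, then (9) puts both entries strictly between $-K^2$ and $K^2$, and so

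$$|h_i+h_j-c_e|\le2. \tag{10}$$

The first lemma supplies a small family of ceilings that rarely overshoot.

**Lemma 1.** For any costs there is a family $\mathcal H$ of ceilings with $\log|\mathcal H|\le K^6V/w$ and the following properties. Each member overshoots edges of total weight at most $K^{-3}V$. Every $y$ satisfying the inequalities in (6) lies below some member on $R$.

**Proof.** Given $y$, start with $h\equiv\infty$. While some node meets overshot edges of weight at least $K^{-3}$, take the first such node $u$ in a fixed order, and ask whether $y_u>\hat h_u-1$.

If not, replace $h_u$ by $\hat h_u-1$. If so, each overshot edge $uv$ has $y_v\le c_{uv}-y_u<\hat h_v-1$, and we replace all these $h_v$ by $\hat h_v-1$. Either way $y\le h$ is preserved.

The sum $\sum\hat h_u$ can fall by at most $2K^2V$. Every step lowers it, and an affirmative answer lowers it by at least $K^{-3}w$. The final ceiling is determined by the times of the affirmative answers. Hence there are at most $(2K^2V+1)^{2K^5V/w}$ final ceilings, and these form $\mathcal H$. □

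For a ceiling $h$, let $A_h$ be the set of $x$ for which some shift of $y(x)$ lies below $h$ on $R$. Put $H=K^7V/w$, and call $h$ *frequent* if $\mathbb P(A_h)\ge e^{-H}$. By (7), any family $\mathcal F$ of ceilings with $\log|\mathcal F|\le4K^6V/w$ satisfies

$$\mathbb P(x\in A_h\text{ for some infrequent }h\in\mathcal F)\le1/n. \tag{11}$$

Given an origin and shifts, call $e=ij$ *anchored* if at least half of the expectation $q_e=\mathbb EX_e$ comes from points $x$ with $|y_i|,|y_j|\le K^2$. The next lemma is the source of the exponent $1/2$.

**Lemma 2.** A frequent ceiling undershoots anchored edges of total weight at most $K^{-3}V$.

**Proof.** Fix $x$ and $x'=(a',b')\in A_h$. Choose prices $y'$ for $x'$ with $y'\le h$ on $R$, and put $d=y(x)-y'$. For an integer $\tau$ define, in the whole array,

$$I=\{i:d_i>\tau\},\qquad J=\{j:d_j<-\tau\}.$$

By (6), $d_i+d_j\ge0$ on the support of $X(x)$, so in this plan $J$ receives only from $I$. Likewise $d_i+d_j\le0$ on the support of $X(x')$, so in that plan $I$ ships only to $J$. Thus $a'(I)\le b'(J)$, and

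$$\sum_{i\in I,\ j\notin J}X_{ij}(x)=a(I)-b(J)\le\|x-x'\|_1. \tag{12}$$

Suppose that $h$ undershoots $ij$, that $X_{ij}(x)>0$, and that $|y_i|,|y_j|\le K^2$. Then $(y_i-h_i)-(h_j-y_j)>1$. Some integer $\tau$ with $|\tau|\le2K^2$ therefore satisfies $h_j-y_j\le\tau<y_i-h_i$. For this $\tau$ the edge is counted in (12).

Sum (12) over these $\tau$, take the infimum over $x'$, and average over $x$. By (5) and (7), the weight in question is at most

$$2(4K^2+1)\,C\sqrt{nK^7V/w}\le CK^{11/2}\phi^{-1/2}n^{-\delta}V\le K^{-3}V.\qquad\square$$

Let $P(\sigma)$ be the assertion that, for some origin and shifts,

$$\mathbb E\sum_{e=ij}X_e\,\mathbf 1\{\max(|y_i|,|y_j|)>\sigma\}\le\lambda^{-3}V. \tag{13}$$

**Lemma 3.** For $\sigma>0$, $P(\sigma)$ implies $P(\sigma/2)$.

**Proof.** Scale costs and prices so that $\sigma=K$. We first sharpen the bound on the prices in a large part of $R$. We then spread the improvement through $R$, so that the error in (13) does not grow.

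*Step 1. A large set on which frequent ceilings are nearly constant up to sign.* Call an edge *good* if at least half its weight comes from points with $|y_i|,|y_j|\le K$. Good edges are anchored and have $|c_e|\le2K$. The other edges weigh at most $2\lambda^{-3}V$.

By Lemma 4(b), the good edges form a $(\phi/2)$-expander on a set $Z$ with $|Z|\ge0.98V$. Their weight there is at least $\phi|Z|/4$. In particular, $Z$ has at least that many rows and that many columns. In Steps 1 and 2 we use only this graph. "Almost all" will allow $O(\lambda^2K^{-1/2}V)$ exceptional nodes, or exceptional edges of that weight.

Take $\mathcal H$ from Lemma 1, and let $h\in\mathcal H$ be frequent. By Lemmas 1 and 2, it fits all good edges except for weight $2K^{-3}V$. Let $\mu(h)$ be a median of $\chi\hat h$ on $Z$. From (9) and the analogue of (8) for $Z$,

$$\sum_{u\in Z}|\chi_u\hat h_u-\mu(h)|=O(\lambda KV).$$

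Hence

$$|\chi_u\hat h_u-\mu(h)|\le K^2/16\quad\text{for all but }O(\lambda V/K)\text{ nodes of }Z. \tag{14}$$

Call $h$ *positive* if $\mu(h)>K^2/4$, *negative* if $\mu(h)<-K^2/4$, and *central* otherwise.

*Step 2. A sharper bound on $Z$.* Call $x$ *exceptional* if it lies in $A_h$ for some infrequent $h\in\mathcal H$. By (11) this has probability at most $1/n$. For any other $x$ and each integer $k$, choose $h^k\in\mathcal H$ above $y(x)+k\chi$. All these ceilings are frequent.

For large $k$ the ceiling $h^k$ is infinite on all rows, so it is positive by (14). Similarly it is negative for large $-k$. There are thus two cases.

*Case 1.* Some $h^k$ is central.

*Case 2.* None is central, and for some $k$ the ceiling $h^k$ is negative while $h^{k+1}$ is positive. Then

$$y(x)+k\chi\le\min(h^k,\ h^{k+1}-\chi). \tag{15}$$

By (14), the right side is at most $-K^2/8$ at almost all nodes of $Z$.

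In Case 2, a good edge between two such nodes carries no shipment, since $c_e\ge-2K$. If Case 1 never occurred, (4) would therefore bound the weight of the good edges in $Z$ by $o(\phi V)$, which is false. So a central ceiling $h^*$ exists.

Fix it, and put $m=\hat h^*-\mu(h^*)\chi$. By (14) and (10), $|m_u|\le K^2/16$ at almost all nodes, and $|m_i+m_j-c_e|\le2$ on almost all edges.

Let $h$ be any central ceiling, and consider $g=\chi(\hat h-m)$. Across an edge fitted by both $h$ and $h^*$, this function changes by at most $4K+4$, by (9). If (14) also holds for both ceilings at its ends, the change is at most $4$, by (10). Across any edge the change is at most $4K^2$. Consequently

$$\sum q_e|g_i-g_j|\le 4V+(4K+4)\,O(\lambda V/K)+4K^2\cdot4K^{-3}V=O(\lambda V).$$

If $\nu$ is a median of $g$ on $Z$, expansion gives $\sum_Z|g_u-\nu|=O(\lambda^2V)$. Hence $h-\nu\chi\le m+\sqrt K$ at almost all nodes.

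We now choose new shifts and an upper bound $h^0(x)\ge y(x)$. In Case 1, shift by $(k-\nu)\chi$ and take $h^0=h^k-\nu\chi$, where $\nu$ belongs to $h^k$. In Case 2, shift by $k\chi$ and take the right side of (15). For exceptional $x$, take $h^0\equiv\infty$. Then $h^0$ has at most $3|\mathcal H|^2$ possible values, and

$$\mathbb E\,\big|\{u\in Z:h^0_u>m_u+\sqrt K\}\big|=O(\lambda^2K^{-1/2}V).$$

Put $\gamma=\lambda^{-6}$ and $\alpha=\gamma/3$. By Markov's inequality, there is a set $E_0$ of edges, of weight at least $\phi V/5$, satisfying

$$|m_i+m_j-c_e|\le2,\qquad \mathbb P(h^0_u>m_u+\sqrt K)\le\alpha^2\ \text{ at both ends }u. \tag{16}$$

*Step 3. A new origin.* Return to the whole graph on $R$, keeping the new shifts. For each node choose $t_u$ with

$$\mathbb P(y_u>t_u)\le\gamma\le\mathbb P(y_u\ge t_u).$$

Call an edge *tame* if at least half its weight comes from points with $y_i\le t_i$ and $y_j\le t_j$. Tame edges have $c_e\le t_i+t_j$. By (4), the others weigh $O(\lambda^{-5}V)$.

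At the ends of a tame edge of $E_0$, (16) gives $t_u\le m_u+\sqrt K$. Together with $c_e\le t_i+t_j$, this gives $t_u\ge m_u-\sqrt K-2$.

Change the origin by $t$, translating $h^0$ as well. Every tame edge now has $c_e\le0$, and it is anchored if $c_e\ge-K^2$. A tame edge of $E_0$ has $c_e\ge-3\sqrt K$. At each of its ends, $h^0_u\le2\sqrt K+2$ with probability at least $1-\alpha^2$.

Apply Lemma 1 to the new costs. Let $h(x)$ be the minimum of two ceilings: a member of the new family above $y(x)$, and the least ceiling above $h^0(x)$. Lowering a ceiling creates no overshot edges, and (11) applies to the possible values of $h(x)$.

Say that $e$ *fails* if $h(x)$ overshoots it, or if it is anchored and $h(x)$ undershoots it. By Lemmas 1 and 2 and (11), the expected weight of failing edges is at most $3K^{-3}V$. Call an edge *reliable* if it is tame and fails with probability at most $\alpha^2$. The unreliable edges weigh $O(\lambda^{-5}V)$.

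*Step 4. Spreading the improvement.* Put $r=K^{3/4}$ and $f(s)=\max(0,1-|s|/r)$, with $f(\infty)=0$. Measure the concentration of $h_u(x)$ by

$$F_u=\max_{|z|\le2r}\mathbb E f(h_u-z).$$

Consider a reliable edge of $E_0$. With probability at least $1-3\alpha^2$, both its ends have $h_u\le3\sqrt K$ and it is not undershot. Then $|h_u|\le7\sqrt K$ at both ends. Thus

$$F_u\ge1-\alpha/2\quad\text{for at least }\phi V/6\text{ nodes}. \tag{17}$$

We claim that every reliable edge $e=uv$ satisfies

$$F_u>1-\alpha\quad\Longrightarrow\quad c_e\ge-3r\ \text{ and }\ F_v\ge F_u-2\alpha^2. \tag{18}$$

Let $z$ attain $F_u$, so that $|h_u-z|<r$ with probability exceeding $1-\alpha$. Since $h_u\ge y_u\ge0$ with probability at least $\gamma$, we have $z>-r$.

Also $h_v\ge0$ with probability at least $\gamma>\alpha+\alpha^2$. There is therefore an $x$ for which $h_v\ge0$, $|h_u-z|<r$, and $e$ is not overshot. It follows that

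$$0\ge c_e>z-r-2>-3r.$$

In particular, $e$ is anchored, and $z'=c_e-z$ satisfies $|z'|\le2r$. Whenever $|h_u-z|<r$ and $e$ does not fail, (10) gives $|(h_v-z')+(h_u-z)|\le2$. Hence $F_v\ge F_u-\alpha^2-2/r$, which proves (18).

Now let $G_u=\max(0,F_u-1+\alpha)$. This function takes values in $[0,\alpha]$. By (18), it changes by at most $2\alpha^2$ across a reliable edge. Inequality (8) yields

$$\sum_u|G_u-\operatorname{med}G|=O(\alpha\lambda^{-4}V).$$

In view of (17), the median is at least $\alpha/4$. So $G$ vanishes at only $O(\lambda^{-4}V)$ nodes. By (18) again, $c_e\ge-3r$ on all edges except for weight $O(\lambda^{-4}V)$.

If such an edge carries a shipment and both its prices are nonpositive, then both lie in $[-3r,0]$. By (4), the expected shipment at nodes of $R$ with positive price is $O(\lambda^{-5}V)$. Thus (13) holds with $3r\le K/2$ in place of $\sigma$. □

**Proof of Theorem 2.** There are finitely many trees, so $P(\sigma)$ holds for large $\sigma$. The size of $n$ required in Lemma 3 does not depend on $\sigma$ or $c$. Hence $P(\sigma)$ holds for every $\sigma>0$.

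Under $P(\sigma)$, the edges with $|c_e|\le2\sigma$ weigh at least $\phi V/2-\lambda^{-3}V$. Each weighs at most $1/w$, so there are more than $V$ of them, and they contain a cycle. Its alternating cost sum is at most $4n\sigma$ in absolute value.

But these sums do not depend on the origin, are finite in number, and are all nonzero. For small $\sigma$ this is a contradiction. □

## 4. Failure of the bound for general partitionings.

The partitionings of [2] are not required to meet face to face. With that much freedom, Theorem 2 is false.

**Theorem 3.** For every $n\ge4$, some partitioning of $S_n$ has $p_e\le C/n$ for all $e$.

**Proof.** Divide the rows into four consecutive bands of nearly equal size. Group the staircases according to the three columns in which they pass from one band to the next. Each group is supported on four rectangular blocks, with consecutive blocks sharing one column.

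The margins of a plan on these blocks determine the margins of each block, as one sees by working downward from the first band. We may therefore reorder the columns separately within each block before applying the Northwest Corner Rule to it. The resulting simplices partition the same region as the original group. Choose all these orders uniformly and independently, for every block of every group.

Let $\xi_i$ be the number of horizontal steps in row $i$ of a uniformly chosen staircase. The $\xi_i$ are distributed as independent geometric variables of mean $1$, conditioned to have sum $n-1$. The conditioning event has probability at least $1/(C\sqrt n)$. Before conditioning, each of the four band sums takes any given value with probability at most $C/\sqrt n$. Hence each group contains a fraction at most $Cn^{-3/2}$ of the staircases.

Suppose row $i$ belongs to a band of $k$ rows. Its block has $W=1+\sum\xi_{i'}$ columns, where the sum is over the band. Averaging over the orders gives

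$$\mathbb E\,p_{ij}\le\mathbb E\frac{1+\xi_i}{W}\le\frac Cn.$$

Here $\mathbb E(\xi_i/W)\le1/k$ by symmetry, and $W\ge k/2$ except with exponentially small probability.

Thus $p_{ij}$ is a sum of independent contributions, one from each group. Each lies in $[0,Cn^{-3/2}]$, and their total mean is at most $C/n$. By Chernoff's inequality, the sum exceeds $2C/n$ with probability $e^{-\Omega(\sqrt n)}$. For large $n$, some choice of orders therefore works for all $n^2$ vertices. Enlarging $C$ covers the remaining $n$. □

## Appendix: Existence of the expanders.

These facts are standard [6], [9]. We prove them in the form used above.

**Lemma 4.** (a) A graph on $2n$ nodes with total edge weight exceeding $2n\phi\log_2(2n)$ has an induced $\phi$-expander with at least two nodes.

(b) Delete edges of weight at most $\phi V/100$ from a $\phi$-expander on a set $R$ of $V$ nodes. The remaining graph has an induced $(\phi/2)$-expander on at least $0.98V$ nodes.

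**Proof.** (a) Start with all nodes in one part. Whenever a part is not a $\phi$-expander, split it along a violating cut, and charge the weight of the cut to the nodes on the smaller side. A node is charged at most $\phi$ each time, and at most $\log_2(2n)$ times. Some edge therefore survives, and the final part containing it is as required.

(b) Write $\partial S$ for the remaining weight between $S$ and $R\setminus S$. Choose a largest set $D$, possibly empty, with $|D|\le V/2$ and $\partial D\le\phi|D|/2$. Expansion gives $\phi|D|\le\phi|D|/2+\phi V/100$, so $|D|\le V/50$. Put $Z=R\setminus D$.

Suppose that $S\subset Z$, with $|S|\le|Z|/2$, violates $(\phi/2)$-expansion in $Z$. Then $\partial(D\cup S)\le\phi|D\cup S|/2$. By the choice of $D$,

$$V/2<|D\cup S|\le0.51V.$$

Thus $\partial(D\cup S)\le0.255\,\phi V$. Expansion applied to the complement of $D\cup S$ gives $\partial(D\cup S)\ge0.48\,\phi V$, a contradiction. □
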